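\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sep}{\perp_{\!\mathrm d}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\An}{an}
\DeclareMathOperator{\De}{de}
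\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\grow}{grow}
\DeclareMathOperator{\trim}{trim}

\title{Computing Optimal Invariant Predictors under Sparse Mechanism Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing a predictor that is unaffected by the distribution shifts seen across several environments.
Finding an invariant predictor is NP-hard even in linear models, which raises the question of what conditions make it tractable when interventions may change causal coefficients.
We answer this question for \emph{sparse mechanism shifts}: each environment alters at most $s$ of the $d$ causal mechanisms, while the causal graph is unknown and may be complete.
For linear structural causal models, we compute the minimax optimal linear predictor, and the shifted mechanisms themselves, from covariance matrices in $O(4^s d^4)$ operations per environment.
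The result holds for all edge weights and almost all post-intervention noise variances.
It needs neither faithfulness nor non-Gaussianity, and interventions may add or reverse edges.
Under the randomized exponential time hypothesis, no algorithm runs in time $2^{o(s)}\poly(d)$.
For faithful nonparametric models, we find the largest invariant set with $O(d^{\lfloor s/2\rfloor}+d^2)$ invariance tests per environment, and this exponent is optimal for every odd $s\ge5$.
By contrast, any method that tests invariance only for the response needs exponentially many tests already when $s=2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The goal of invariant prediction is to learn, from data collected in several environments, a relation between a response and its covariates that continues to hold when the environment changes \citep{peters2016,rojas2018,magliacane2018}.
The standard procedures fit a regression on each subset of covariates and keep the subsets whose fit agrees across environments \citep{peters2016,pfister2021,fan2024}.
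Their running time is exponential in the number $d$ of variables.

\citet{gu2025} showed that this reflects a real obstruction.
Deciding whether two environments admit a nontrivial invariant linear predictor is NP-hard, even given the population covariances.
They ask which additional conditions allow efficient estimation, and observe that most efficient methods assume \emph{additive} interventions, which leave every causal coefficient fixed.

A natural candidate is the \emph{sparse mechanism shift} hypothesis \citep{scholkopf2021,perry2022}, under which a change of environment alters only a few of the equations of a structural causal model (SCM).
Does this hypothesis make invariant prediction tractable?
Enumerating the $\binom ds$ possible sets of $s$ shifted variables does not settle the matter.
A shifted variable may have $d/2$ parents, all of which must be included in the regression, and another may have $d/2$ descendants, all of which must be excluded.
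In that case exactly one of the $2^{d-1}$ subsets is invariant, although only two mechanisms have changed.

We show that the answer is nevertheless yes, with no restriction on the graph.
Our algorithms examine how the \emph{covariates} shift, and use this information to remove variables one at a time.
Most removals are safe, and the number of decisions that must be guessed is bounded in terms of $s$ alone.

\paragraph{Contributions.}
Suppose that each of $K$ environments differs from a reference environment in at most $s$ mechanisms.
The total number of shifted mechanisms is unrestricted.
\begin{enumerate}
\item \textbf{Algorithm:} In linear SCMs, we compute the minimax optimal linear predictor in $O(K4^sd^4)$ operations, which is polynomial for $s=O(\log d)$ (Section~\ref{sec:constructive}). We also give a finite-sample guarantee (Section~\ref{sec:finite}).
\item \textbf{Hardness:} Under the same model assumptions, exponential dependence on $s$ is unavoidable unless the randomized exponential time hypothesis fails (Section~\ref{sec:hard}).
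\item \textbf{Test complexity:} In nonparametric models, $O(K(d^{\lfloor s/2\rfloor}+d^2))$ invariance tests suffice. We prove a matching lower bound on the exponent for odd $s\geq5$ (Section~\ref{sec:nonpar}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Invariant prediction.}
Subset search underlies invariant causal prediction \citep{peters2016}, causal transfer learning \citep{rojas2018,magliacane2018} and environment invariant least squares \citep{fan2024}.
The best invariant subset has a known graphical description, through the stable blanket of \citet{pfister2021}; see also \citep{gu2024,kuhne2026}.
Efficient estimators exist for additive interventions \citep{rothenhausler2019,rothenhausler2021,shen2023}.
The relaxation of \citet{gu2025} searches over small subsets and succeeds when the covariates have suitable low-dimensional structure.
\citet{zhang2026} give mixed-integer convex formulations.
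To our knowledge, no earlier algorithm was known to run in polynomial time on arbitrary graphs with coefficient-changing interventions and Gaussian noise, even for $s=2$.

\paragraph{Locating mechanism shifts.}
For linear Gaussian models, the method of \citet{wang2018} is exponential in the number of variables touched by the change.
That of \citet{varici2021} is exponential in the size of certain classes of shifted variables and their parents.
On a complete graph whose first and last variables shift, both quantities equal $d$.
Both methods assume a form of faithfulness and a common causal order.
Other methods assume unchanged noise variances \citep{ghoshal2019}, nonlinear additive noise \citep{chen2023}, or non-Gaussian noise \citep{chen2024}.

We use two observations from this literature.
\citet[Proposition~2]{chen2024} characterize unshifted mechanisms as the rows shared by two unmixing matrices, even when the causal orders differ.
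\citet{squires2023} exploit the fact that one intervention changes the precision matrix by rank at most two.
Lemma~\ref{lem:rows} is a covariance version of these facts.

\paragraph{Algorithmic techniques.}
Removing terminal variables one at a time is common in structure learning \citep{ghoshal2018}.
In our setting terminal variables cannot be recognized.
The new ingredients are an exchange property showing that they need not be, and a rank argument that bounds the remaining search.
Our hardness proof uses the standard encoding of a clause by its satisfying assignments, as does the parsimonious reduction of \citet{gu2025}, with different covariance matrices.
Hiding a rare separating set in a dense graph is a known route to query lower bounds \citep{zhang2024}.

\section{Problem Setting}
\label{sec:setting}

Let $X\in\R^d$ collect all variables, indexed by $V=[d]$.
The response is $X_y$ and the other coordinates are covariates.
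In the reference environment, $X$ follows a linear SCM
\[
X=AX+\epsilon,\qquad \mathbb E[\epsilon]=0,\qquad \mathrm{Cov}(\epsilon)=\Omega=\mathrm{diag}(\omega_1,\dots,\omega_d)\succ0,
\]
where the edges $i\to j$ with $A_{ji}\ne0$ form a directed acyclic graph (DAG).
Write $b_j^\top$ for the $j$-th row of $B=I-A$ and $c_j$ for the $j$-th column of $B^{-1}$.
The covariance of $X$ is $\Sigma=\sum_j\omega_jc_jc_j^\top$.

Environment $k\in[K]$ follows an SCM of the same form, with parameters $A^{(k)},\Omega^{(k)}$ and covariance $\Sigma^{(k)}$.
We put $\Delta_k=\Sigma^{(k)}-\Sigma$.
The learner knows only the covariances.

\begin{definition}[Shifted Nodes and Shift Space]
The set $T_k$ of shifted nodes consists of the $j$ for which $A^{(k)}$ and $A$ differ in row $j$, or $\omega^{(k)}_j\neq\omega_j$.
The shift space is $\cC_k=\spn\{c_t:t\in T_k\}$.
We write $s=\max_k|T_k|$, $T=\bigcup_kT_k$ and $\cC=\sum_k\cC_k$.
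\end{definition}

A linear predictor is described by its residual $w^\top X$, where $w_y=1$.
We measure it by its worst-case risk
\[
\mathcal R(w)=\sup\ \mathbb E\big[(w^\top X)^2\big],
\]
where the supremum is over all linear SCMs that agree with the reference outside $T$.
Thus any mechanism that has been seen to change may change again, by any amount.
As in anchor regression \citep{rothenhausler2021}, this risk reduces to a linear constraint.

\begin{proposition}
\label{prop:minimax}
$\mathcal R(w)=w^\top\Sigma w$ if $w\perp\cC$, and $\mathcal R(w)=\infty$ otherwise.
If $e_y\notin\cC$, the unique minimax predictor is
\begin{equation}
\label{eq:wstar}
w^\star=\arg\min\{w^\top\Sigma w:\ w_y=1,\ w\perp\cC\}.
\end{equation}
If $y\notin T$, then $e_y\notin\cC$. If in addition every child of $y$ lies in $T$, then $w^\star=b_y$, the structural equation of the response.
\end{proposition}

The task is therefore to compute $\cC$.
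If only noise variances change, then $\cC_k=\range(\Delta_k)$.
When coefficients change, $\range(\Delta_k)$ can be strictly larger, and enforcing orthogonality to it can exclude every predictor.

For $j\in W\subseteq V$, let $r_{W,j}\in\R^d$ be the residual vector of the regression of $X_j$ on $X_{W\setminus j}$ in the reference environment.
It is the unique vector $r$ supported on $W$ with $r_j=1$ and $(\Sigma r)_i=0$ for all $i\in W\setminus j$.

\begin{assumption}[Non-exceptional Variances]
\label{ass:generic}
For every $k\in[K]$:
\begin{enumerate}[label=(\alph*)]
\item $\cC_k\subseteq\range(\Delta_k)$.
\item For all $j\in W\subseteq V$, if $r_{W,j}^\top\Delta_kr_{W,j}=0$ then $r_{W,j}\perp\cC_k$.
\end{enumerate}
\end{assumption}

Part (b) says that a regression exposed to a shifted mechanism does not keep exactly the same mean squared error.
Neither part restricts the edge weights.

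\begin{proposition}
\label{prop:generic}
Fix any $A$, $\Omega$, $T_k$, and any $A^{(k)}$ that agrees with $A$ in the rows outside $T_k$.
Then Assumption~\ref{ass:generic} holds in environment $k$ for Lebesgue-almost every value of $(\omega_t^{(k)})_{t\in T_k}$.
\end{proposition}

\begin{remark}
Paths may cancel exactly in any environment, and the environments need not share a causal order.
However, Assumption~\ref{ass:generic} can fail for interventions that change coefficients and keep the noise variances exactly fixed.
Section~\ref{sec:nonpar} covers such interventions under faithfulness.
\end{remark}

\section{Computing the Minimax Predictor in Linear Models}
\label{sec:linear}

\begin{theorem}[Tractability]
\label{thm:main}
Suppose that Assumption~\ref{ass:generic} holds.
Given $\Sigma,\Sigma^{(1)},\dots,\Sigma^{(K)}$, Algorithm~\ref{alg} computes every $\cC_k$ and $T_k$, and returns $w^\star$ whenever a predictor with finite worst-case risk exists.
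It uses $O(K4^sd^4)$ arithmetic operations and does not need to know $s$.
On rational inputs, its running time is $4^s$ times a polynomial in the input length.
\end{theorem}

We develop the algorithm through a sequence of statements.
Their proofs, and those of all other results, are in Appendix~\ref{app:proofs}.

\subsection{Constructing the shift space}
\label{sec:constructive}

\begin{lemma}
\label{lem:rows}
We have $\cC_k^\perp=\spn\{b_j:j\notin T_k\}$ and $w^\top\Delta_kw'=0$ for all $w,w'\in\cC_k^\perp$.
Moreover, $\rank(\Delta_k)\le2|T_k|$.
\end{lemma}

Fix an environment $k$.
We maintain a subspace $\cU\supseteq\cC_k$, which starts as $\range(\Delta_k)$ and so has dimension at most $2s$.
A regression whose risk is unchanged has a residual vector $r\perp\cC_k$.
If $r\not\perp\cU$, we can replace $\cU$ by the smaller space $\cU\cap r^\perp$.
The difficulty is to find such an $r$ among exponentially many regressions.

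\begin{definition}
Relative to $\cU$, a node $j\in W$ is called
\begin{itemize}[itemsep=0pt]
\item a \emph{witness} in $W$ if $r_{W,j}^\top\Delta_kr_{W,j}=0$ and $r_{W,j}\not\perp\cU$;
\item \emph{settled} in $W$ if $r_{W,j}\perp\cU$;
\item \emph{free} in $W$ if some $u\in\cU$ has $u_j=1$ and $u_i=0$ for all $i\in W\setminus j$.
\end{itemize}
A \emph{peeling} of $W$ is a possibly empty sequence $v_1,\dots,v_p$ of distinct nodes of $W$ such that, with $W_h=W\setminus\{v_1,\dots,v_h\}$, each $v_h$ is settled or free in $W_{h-1}$, and $W_p$ has a witness.
\end{definition}

The unknown causal order, read backwards, supplies a peeling.

\begin{proposition}
\label{prop:exists}
If $\cU\supsetneq\cC_k$, then $V$ has a peeling.
\end{proposition}

A settled or free node need not be terminal in the causal graph, and deleting it can confound the remaining variables.
The following exchange property shows when deletion is harmless anyway.

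\begin{proposition}[Exchange]
\label{prop:exchange}
Suppose that Assumption~\ref{ass:generic} holds, that $\cU\supseteq\cC_k$, and that $W$ has a peeling that avoids a set $Q$.
Let $i$ be settled in $W$, or let $i$ be free in $W$ and occur in this peeling.
Then $W\setminus i$ has a peeling that avoids $Q$.
\end{proposition}

Settled nodes can therefore be deleted in any order.
For a free node we guess one bit: delete it now, or keep it for good.
In Algorithm~\ref{alg}, the set $Q$ holds the nodes that we have decided to keep.

\begin{algorithm}[ht]
\caption{Minimax prediction by peeling}
\label{alg}
\begin{algorithmic}
\Require Covariances $\Sigma,\Sigma^{(1)},\dots,\Sigma^{(K)}$ and response index $y$
\For{$k=1,\dots,K$}
  \State $\cU\gets\range(\Delta_k)$
  \While{\Call{Search}{$V,\emptyset$} returns a vector $r$}
     \State $\cU\gets\cU\cap r^\perp$
  \EndWhile
  \State $\cC_k\gets\cU$, and read off $T_k$ by Proposition~\ref{prop:targets}
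\EndFor
\State \Return the solution of \eqref{eq:wstar}, or ``none'' if $e_y\in\sum_k\cC_k$
\Statex
\Function{Search}{$W,Q$}\Comment{ties are broken by smallest index}
  \If{some $j$ is a witness in $W$} \Return $r_{W,j}$ \EndIf
  \If{some $j$ is settled in $W$} \Return \Call{Search}{$W\setminus j,Q$} \EndIf
  \If{no $j\in W\setminus Q$ is free in $W$} \Return failure \EndIf
  \State choose $j\in W\setminus Q$ that is free in $W$
  \If{\Call{Search}{$W\setminus j,Q$} returns a vector $r$} \Return $r$ \EndIf
  \State \Return \Call{Search}{$W,Q\cup\{j\}$}
\EndFunction
\end{algorithmic}
\end{algorithm}

Each guess is accompanied by a vector of $\cU$, and the vectors met along one branch are linearly independent.
This bounds the search independently of the graph.

\begin{proposition}
\label{prop:search}
Suppose that Assumption~\ref{ass:generic} holds and $\cU\supseteq\cC_k$.
Then $\textsc{Search}(V,\emptyset)$ returns a vector if and only if $\cU\ne\cC_k$.
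It makes at most $(d+1)2^{\dim\cU}$ calls.
\end{proposition}

Finally, the shift space determines the shifted nodes.

\begin{proposition}
\label{prop:targets}
Let the columns of $U$ be a basis of $\cC_k$, and let $P=U(U^\top\Sigma^{-1}U)^{-1}U^\top\Sigma^{-1}$.
Then $P_{jj}=1$ for $j\in T_k$ and $P_{jj}=0$ otherwise.
\end{proposition}

\subsection{Finite-sample algorithm}
\label{sec:finite}

Every decision of Algorithm~\ref{alg} is a rank computation.
Let $\Pi_0$ be the orthogonal projector onto $\range(\Delta_k)$.
After vectors $r_1,\dots,r_h$ have been found, let $Z=\Pi_0[r_1\cdots r_h]$ and let $\Pi_Z$ project onto $\range(Z)$.
The projector onto $\cU$ is $\Pi=\Pi_0-\Pi_Z$.
Witnesses and settled nodes are recognized from $r^\top\Delta_kr$ and $\Pi r$.
A node $j$ is free exactly when $\rank\Pi_{W\setminus j,\cdot}<\rank\Pi_{W,\cdot}$.

Let $\gamma\in(0,1]$ be a lower bound on the nonzero singular values of all these matrices, vectors and scalars, including $\Delta_k$ and $Z$, over the population run.
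Given $n$ independent samples per environment, we substitute sample covariances, discard singular values below $\gamma/2$, and round the diagonal of $P$.

\begin{proposition}
\label{prop:finite}
Suppose that Assumption~\ref{ass:generic} holds, $s\geq1$, the data are Gaussian, and all covariances have eigenvalues in $[1/\kappa,1]$.
There is an absolute constant $C$ such that, if
\[
n\ge Cs\kappa^8\gamma^{-6}\big(d+\log(K/\delta)\big),
\]
then with probability at least $1-\delta$ the sample run makes the same decisions as the population run and recovers every $T_k$.
On this event, each projector onto $\cC_k$ is estimated with operator norm error at most $C\kappa^{3/2}\gamma^{-2}\sqrt{s(d+\log(K/\delta))/n}$.
\end{proposition}

Since $\dim\cC=|T|$, we can estimate $\cC$ by the top $|T|$ eigenvectors of the sum of the estimated projectors.
For a fixed model with $e_y\notin\cC$, the plug-in solution of \eqref{eq:wstar} is then $\sqrt n$-consistent.

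\subsection{Necessity of exponential dependence on $s$}
\label{sec:hard}

The randomized exponential time hypothesis (rETH) asserts that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $O(2^{c\nu})$.

\begin{theorem}[Hardness]
\label{thm:hard}
Consider the problem of approximating every coordinate of $w^\star$ with error less than $1/2$.
Restrict it to $K=1$, $y\notin T$, models satisfying Assumption~\ref{ass:generic}, and covariances with integer entries of size $O(d^3)$.
This problem has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.
It has no randomized algorithm with running time $2^{o(s)}\poly(d)$ unless rETH fails.
\end{theorem}

\section{Finding the Largest Invariant Set in Nonparametric Models}
\label{sec:nonpar}

We now drop linearity.
Let $\mathbb P^{(0)},\dots,\mathbb P^{(K)}$ have positive densities that factorize over a common unknown DAG $\cG$ on $V$.
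The factors of $\mathbb P^{(k)}$ and $\mathbb P^{(0)}$ agree outside a set $T_k$, where $|T_k|\le s$, $y\notin T_k$, and the bound $s$ is given.
An \emph{invariance test} $(k,j,S)$, with $j\notin S$, passes if $\mathbb P^{(k)}(X_j\mid X_S)=\mathbb P^{(0)}(X_j\mid X_S)$.
We treat tests as oracle calls.
Let $\cG_k$ be $\cG$ with an additional node $F$ and edges $F\to t$ for $t\in T_k$, and write $\sep$ for d-separation.

\begin{assumption}[Interventional Faithfulness]
\label{ass:faith}
The test $(k,j,S)$ passes if and only if $F\sep j\mid S$ in $\cG_k$.
\end{assumption}

The ``if'' direction is the Markov property, and the converse is a standard assumption \citep{magliacane2018}.
Call $S\subseteq V\setminus y$ \emph{invariant} if $(k,y,S)$ passes for every $k$.
Write $\pa,\ch,\An,\De$ for parents, children, ancestors and descendants in $\cG$, where each node is its own ancestor and descendant.
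There is a unique largest invariant set,
\begin{equation}
\label{eq:N}
N=\bigcap_kN_k,\qquad N_k=V\setminus\big(\{y\}\cup\De(\ch(y)\cap T_k)\big).
\end{equation}
Hence $\mathbb E[X_y\mid X_N]$, the stable blanket predictor of \citet{pfister2021}, has the smallest risk in every environment among regressions on invariant sets.

\begin{theorem}[Test Complexity]
\label{thm:tests}
Suppose that Assumption~\ref{ass:faith} holds, and let $\ell=\lfloor s/2\rfloor$.
\begin{enumerate}[label=(\alph*)]
\item A deterministic algorithm finds $N$ with $O(K(d^{\ell}+d^2))$ invariance tests.
\item Let $s=2\ell+1\geq3$, $d\geq s+1$ and $K=1$. Any randomized algorithm that finds some invariant set with probability at least $1/2$ needs at least $2^{-\ell-2}\binom{d-1}{\ell}-1$ tests in the worst case. This holds even if it may also test conditional independence within each environment.
\item Let $s=2$, $d\ge3$ and $K=1$. If the invariance tests are restricted to $j=y$, the same task needs at least $\frac12\binom{d-1}{\lfloor (d-1)/2\rfloor}-1$ tests.
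\end{enumerate}
Both lower bounds hold on linear Gaussian models that also satisfy Assumption~\ref{ass:generic}.
\end{theorem}

The algorithm approaches the response from both ends of the causal order.
From the front, it guesses the shifted ancestors of $y$.
From the back, it guesses the shifted nodes that must be excluded.
These two groups are disjoint, so one of them has at most $\ell$ members.

\begin{remark}
For $K=1$ and fixed odd $s\ge5$, the test complexity is $\Theta(d^{(s-1)/2})$.
Algorithm~\ref{alg} computes $w^\star$ on the hard instances of part (b) in $O(4^sd^4)$ operations.
It does so by using the subspace $\range(\Delta_k)$, which the outcomes of tests do not reveal.
\end{remark}

\section{Concluding Remarks}

Sparse mechanism shifts make invariant prediction tractable on every causal graph.
In linear models with non-exceptional variances, the cost is $2^{\Theta(s)}\poly(d)$ under rETH.
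With invariance tests alone, it is polynomial for fixed $s$, with exponent about $s/2$.
Two questions remain open: the exact test exponent for even $s$, where our bounds differ by a factor of $d$ for $s\geq4$, and whether faithful linear models admit an $f(s)\poly(d)$ algorithm when noise variances do not change.

\begin{thebibliography}{99}\small
\bibitem[Calabro et~al.(2008)]{calabro2008} C.~Calabro, R.~Impagliazzo, V.~Kabanets, and R.~Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem[Chen et~al.(2023)]{chen2023} T.~Chen, K.~Bello, B.~Aragam, and P.~Ravikumar. iSCAN: Identifying causal mechanism shifts among nonlinear additive noise models. \emph{NeurIPS}, 2023.
\bibitem[Chen et~al.(2024)]{chen2024} T.~Chen, K.~Bello, F.~Locatello, B.~Aragam, and P.~Ravikumar. Identifying general mechanism shifts in linear causal representations. \emph{NeurIPS}, 2024.
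\bibitem[Fan et~al.(2024)]{fan2024} J.~Fan, C.~Fang, Y.~Gu, and T.~Zhang. Environment invariant linear least squares. \emph{Ann. Statist.}, 2024.
\bibitem[Ghoshal and Honorio(2018)]{ghoshal2018} A.~Ghoshal and J.~Honorio. Learning linear structural equation models in polynomial time and sample complexity. \emph{AISTATS}, 2018.
\bibitem[Ghoshal et~al.(2019)]{ghoshal2019} A.~Ghoshal, K.~Bello, and J.~Honorio. Direct learning with guarantees of the difference DAG between structural equation models. arXiv:1906.12024, 2019.
\bibitem[Gu et~al.(2024)]{gu2024} Y.~Gu, C.~Fang, P.~B\"uhlmann, and J.~Fan. Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv:2405.04715, 2024.
\bibitem[Gu et~al.(2025)]{gu2025} Y.~Gu, C.~Fang, Y.~Xu, Z.~Guo, and J.~Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.
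\bibitem[Impagliazzo et~al.(2001)]{ipz2001} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem[K\"uhne et~al.(2026)]{kuhne2026} L.~K\"uhne, F.~Schur, and J.~Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.
\bibitem[Lauritzen(1996)]{lauritzen1996} S.~Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.
\bibitem[Magliacane et~al.(2018)]{magliacane2018} S.~Magliacane, T.~van Ommen, T.~Claassen, S.~Bongers, P.~Versteeg, and J.~Mooij. Domain adaptation by using causal inference to predict invariant conditional distributions. \emph{NeurIPS}, 2018.
\bibitem[Perry et~al.(2022)]{perry2022} R.~Perry, J.~von K\"ugelgen, and B.~Sch\"olkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. \emph{NeurIPS}, 2022.
\bibitem[Peters et~al.(2016)]{peters2016} J.~Peters, P.~B\"uhlmann, and N.~Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. \emph{J. R. Stat. Soc. B}, 2016.
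\bibitem[Pfister et~al.(2021)]{pfister2021} N.~Pfister, E.~Williams, J.~Peters, R.~Aebersold, and P.~B\"uhlmann. Stabilizing variable selection and regression. \emph{Ann. Appl. Stat.}, 2021.
\bibitem[Rojas-Carulla et~al.(2018)]{rojas2018} M.~Rojas-Carulla, B.~Sch\"olkopf, R.~Turner, and J.~Peters. Invariant models for causal transfer learning. \emph{JMLR}, 2018.
\bibitem[Rothenh\"ausler et~al.(2019)]{rothenhausler2019} D.~Rothenh\"ausler, P.~B\"uhlmann, and N.~Meinshausen. Causal Dantzig: Fast inference in linear structural equation models with hidden variables under additive interventions. \emph{Ann. Statist.}, 2019.
\bibitem[Rothenh\"ausler et~al.(2021)]{rothenhausler2021} D.~Rothenh\"ausler, N.~Meinshausen, P.~B\"uhlmann, and J.~Peters. Anchor regression: Heterogeneous data meet causality. \emph{J. R. Stat. Soc. B}, 2021.
\bibitem[Sch\"olkopf et~al.(2021)]{scholkopf2021} B.~Sch\"olkopf, F.~Locatello, S.~Bauer, N.~R. Ke, N.~Kalchbrenner, A.~Goyal, and Y.~Bengio. Toward causal representation learning. \emph{Proc. IEEE}, 2021.
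\bibitem[Shen et~al.(2023)]{shen2023} X.~Shen, P.~B\"uhlmann, and A.~Taeb. Causality-oriented robustness: Exploiting general additive interventions. arXiv:2307.10299, 2023.
\bibitem[Spirtes et~al.(2000)]{sgs2000} P.~Spirtes, C.~Glymour, and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, 2000.
\bibitem[Squires et~al.(2023)]{squires2023} C.~Squires, A.~Seigal, S.~Bhate, and C.~Uhler. Linear causal disentanglement via interventions. \emph{ICML}, 2023.
\bibitem[Stewart and Sun(1990)]{stewart1990} G.~W. Stewart and J.~Sun. \emph{Matrix Perturbation Theory}. Academic Press, 1990.
\bibitem[Valiant and Vazirani(1986)]{vv1986} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theor. Comput. Sci.}, 1986.
\bibitem[Var{\i}c{\i} et~al.(2021)]{varici2021} B.~Var{\i}c{\i}, K.~Shanmugam, P.~Sattigeri, and A.~Tajer. Scalable intervention target estimation in linear models. \emph{NeurIPS}, 2021.
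\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wang et~al.(2018)]{wang2018} Y.~Wang, C.~Squires, A.~Belyaeva, and C.~Uhler. Direct estimation of differences in causal graphs. \emph{NeurIPS}, 2018.
\bibitem[Zhang et~al.(2024)]{zhang2024} J.~Zhang, K.~Shiragur, and C.~Uhler. Membership testing in Markov equivalence classes via independence queries. \emph{AISTATS}, 2024.
\bibitem[Zhang et~al.(2026)]{zhang2026} X.~Zhang, R.~Mazumder, and A.~Taeb. Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942, 2026.
\end{thebibliography}

\newpage
\appendix

\section{Limitations}

All results assume that there are no hidden confounders.
The margin $\gamma$ in Proposition~\ref{prop:finite} can be taken positive for every model, but it may be small, and we do not claim that the sample size is optimal.
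Theorem~\ref{thm:tests} counts oracle tests, some of which have large conditioning sets and are statistically demanding.
We report no experiments.

\section{Illustration of the Algorithm}

Let $y=2$, let all noises have unit variance, and let
\[
X_1=\epsilon_1,\qquad X_2=X_1+\epsilon_2,\qquad X_3=X_2+\epsilon_3,\qquad X_4=X_2+X_3+\epsilon_4 .
\]
In environment 1, the third equation becomes $X_3=-X_2+\epsilon_3'$ with noise variance $2$.
With $c_3=(0,0,1,1)^\top$ and $g=\Sigma e_2=(1,2,2,4)^\top$,
\[
\Delta_1=9c_3c_3^\top-2(c_3g^\top+gc_3^\top),\qquad \cU=\spn\{c_3,g\}.
\]
The search deletes the settled nodes $1$ and $4$; note that node $1$ is a root.
Both remaining nodes are free in $\{2,3\}$.
Deleting node $2$ leads to failure.
Keeping node $2$ and deleting node $3$ makes node $2$ a witness, with $r=e_2$.
Then $\cU\cap r^\perp=\spn\{c_3\}=\cC_1$.

The minimax predictor is $(X_1-X_3+X_4)/2$, with risk $1/2$.
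The best invariant subset is $\{1\}$, with risk $1$.
Thus $w^\star$ can be strictly better than the outcome of an exhaustive subset search.

\section{Detailed Proofs}
\label{app:proofs}

\subsection{Proofs of Lemma~\ref{lem:rows} and Propositions~\ref{prop:minimax} and~\ref{prop:generic}}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
The first claim follows from $b_i^\top c_j=\mathbb 1\{i=j\}$.
Put $B^{(k)}=I-A^{(k)}$.
We have $B\Sigma B^\top=\Omega$ and $B^{(k)}\Sigma^{(k)}(B^{(k)})^\top=\Omega^{(k)}$.
Rows and variances outside $T_k$ are shared, so $b_i^\top\Delta_kb_j=0$ for $i,j\notin T_k$.
This proves the second claim, which says that $\Delta_k\cC_k^\perp\subseteq\cC_k$.
Hence $\range(\Delta_k)\subseteq\cC_k+\Delta_k\cC_k$, a space of dimension at most $2|T_k|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
If $w\perp\cC$, then $w=\sum_{j\notin T}\alpha_jb_j$.
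In every SCM under consideration, the risk is then $\sum_{j\notin T}\alpha_j^2\omega_j=w^\top\Sigma w$.
Otherwise $w^\top c_t\ne0$ for some $t\in T$, and the risk diverges as $\omega_t\to\infty$.
The constraints in \eqref{eq:wstar} are feasible exactly when $e_y\notin\cC$, and the objective is strictly convex.

If $y\notin T$, then $b_y$ is feasible.
If all children of $y$ are also in $T$, then $w_y=\alpha_y$.
The minimum is therefore attained at $\alpha_y=1$ with all other $\alpha_j=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $c'_t$ denote column $t$ of $(B^{(k)})^{-1}$.
The vectors $c'_t$, $t\in T_k$, are independent and orthogonal to the shared rows $b_j$, $j\notin T_k$.
They therefore span $\cC_k$.
Write
\[
\Delta_k=M_0+\sum_{t\in T_k}\omega_t^{(k)}c'_t(c'_t)^\top,
\]
where $M_0$ is symmetric and does not depend on the new variances.

For (a), fix $t$ and all new variances but the $t$-th, so that $\Delta_k=M+\omega cc^\top$ with $c=c_t'$.
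Suppose that $c$ lies outside the range for two values $\omega$ and $\omega'$.
By symmetry there are $x\in\ker(M+\omega cc^\top)$ and $x'\in\ker(M+\omega'cc^\top)$ with $c^\top x\ne0$ and $c^\top x'\ne0$.
Then
\[
0=(x')^\top(M+\omega cc^\top)x-x^\top(M+\omega'cc^\top)x'=(\omega-\omega')(c^\top x)(c^\top x'),
\]
so $\omega=\omega'$.
The set of variances for which $c_t'\notin\range(\Delta_k)$ is semialgebraic, hence measurable, and it is null by Fubini's theorem.
Take the union over $t$.

For (b), the vector $r=r_{W,j}$ depends only on the reference environment.
Thus $r^\top\Delta_kr$ is an affine function of the new variances, with coefficients $(r^\top c'_t)^2$.
Unless $r\perp\cC_k$, it vanishes only on a hyperplane.
There are finitely many pairs $(W,j)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For the analysis, number the nodes in a topological order of the reference DAG.
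Then $B$ and $B^{-1}$ are lower triangular with unit diagonal.

\begin{proof}[Proof of Proposition~\ref{prop:exists}]
The vector $b_v$ is supported on $[v]$, and $b_v^\top X=\epsilon_v$ is uncorrelated with $X_1,\dots,X_{v-1}$.
Hence $r_{[v],v}=b_v$.

Since $\cU^\perp\subsetneq\cC_k^\perp$, Lemma~\ref{lem:rows} gives some $j\notin T_k$ with $b_j\not\perp\cU$.
Take the largest such $j$, and consider any $v>j$.
If $v\notin T_k$, then $b_v\perp\cU$, so $v$ is settled in $[v]$.
If $v\in T_k$, then $c_v\in\cU$ equals $1$ at $v$ and $0$ on $[v-1]$, so $v$ is free in $[v]$.
Finally, $b_j^\top\Delta_kb_j=0$ by Lemma~\ref{lem:rows}, so $j$ is a witness in $[j]$.
Thus $d,d-1,\dots,j+1$ is a peeling.
\end{proof}

\begin{lemma}
\label{lem:persist}
Suppose that Assumption~\ref{ass:generic} holds and $\cU\supseteq\cC_k$.
Let $i$ be settled or free in $W$, and let $j\in W\setminus i$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
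\item If $j$ is free in $W$, it is free in $W\setminus i$.
\item If $j$ is settled in $W$, it is settled in $W\setminus i$.
\item If $i$ is settled and $j$ is a witness in $W$, then $j$ is a witness in $W\setminus i$.
\end{enumerate}
Moreover, a settled node is neither free nor a witness.
\end{lemma}

\begin{proof}
Part (i) is immediate from the definition.
For the other parts, consider $z=r_{W,j}-(r_{W,j})_i\,r_{W,i}$.
It is supported on $W\setminus i$, and $\Sigma z$ vanishes on $W\setminus\{i,j\}$.
The vectors with these two properties form the line spanned by $r_{W\setminus i,j}$.
Also $(\Sigma z)_j=r_{W,j}^\top\Sigma r_{W,j}>0$, so $z\neq0$.
Hence
\begin{equation}
\label{eq:update}
\lambda\,r_{W\setminus i,j}=r_{W,j}-(r_{W,j})_i\,r_{W,i}\qquad\text{for some }\lambda\ne0.
\end{equation}

For (ii), suppose first that $i$ is settled.
Then both terms on the right of \eqref{eq:update} are orthogonal to $\cU$.
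If instead $i$ is free, with associated vector $u\in\cU$, then $(r_{W,j})_i=u^\top r_{W,j}=0$, so the second term vanishes.

For (iii), Assumption~\ref{ass:generic}(b) gives $r_{W,j}\perp\cC_k$, and we have $r_{W,i}\perp\cU\supseteq\cC_k$.
So $r_{W\setminus i,j}\perp\cC_k$, and its $\Delta_k$-quadratic form vanishes by Lemma~\ref{lem:rows}.
It is not orthogonal to $\cU$, because the second term in \eqref{eq:update} is orthogonal to $\cU$ and the first is not.

Finally, if $j$ is free with associated vector $u$, then $u^\top r_{W,j}=1$, so $j$ is not settled.
A witness is not settled by definition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exchange}]
Let $v_1,\dots,v_p$ be the peeling, with sets $W_0=W,\dots,W_p$.
Apply Lemma~\ref{lem:persist}(i)--(ii) to the successive deletions of $v_1,v_2,\dots$.
This shows that $i$ keeps its type, settled or free, in every $W_h$ that contains it.
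Now apply the same lemma to the deletion of $i$.
It shows that, whenever $i\in W_h$, the node $v_h$ is settled or free in $W_{h-1}\setminus i$.

Suppose that $i=v_g$, and omit $v_g$ from the sequence.
Starting from $W\setminus i$, the steps $h<g$ are valid by the previous paragraph.
The steps $h>g$ and the final set are unchanged.
So we obtain a peeling of $W\setminus i$.

Otherwise $i$ does not occur in the peeling, and is settled by hypothesis.
Then all the steps $v_1,\dots,v_p$ are valid from $W\setminus i$.
The node $i$ is settled in $W_p$, so it differs from the witness there.
That witness survives in $W_p\setminus i$ by Lemma~\ref{lem:persist}(iii).
In both cases the new peeling is a subsequence of the old one, so it avoids $Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
In every call, the nodes of $Q$ are free in $W$: they were free when added, and remain so as $W$ shrinks.
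They are therefore never settled and never deleted.
It follows that each recursive call decreases $|W\setminus Q|$ by one.

If $\cU=\cC_k$, then no set has a witness, by Assumption~\ref{ass:generic}(b), and the search fails.
For the converse, we show by induction on $|W\setminus Q|$ that a call succeeds whenever $W$ has a peeling that avoids $Q$.
If $W$ has a witness, the call succeeds at once.
If $W$ has a settled node, apply Proposition~\ref{prop:exchange} and the induction hypothesis.
Otherwise the peeling is nonempty, and its first node is free and outside $Q$.
So the algorithm branches on some free node $j$.
If $j$ occurs in the peeling, the first branch succeeds by Proposition~\ref{prop:exchange}.
If not, the peeling avoids $Q\cup\{j\}$, so the second branch succeeds if it is reached.
Proposition~\ref{prop:exists} now gives success of the initial call when $\cU\ne\cC_k$.

To count calls, follow a path from the root of the recursion tree to a leaf.
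Let $j_1,\dots,j_p$ be the nodes on which it branches.
They are distinct, since each is deleted or put in $Q$.
Let $u_g\in\cU$ be a vector showing that $j_g$ was free.
The later nodes $j_h$, $h>g$, belonged to $W$ at that time.
Hence $(u_g)_{j_g}=1$ and $(u_g)_{j_h}=0$ for $h>g$.
The vectors $u_1,\dots,u_p$ are thus linearly independent, and $p\le\dim\cU$.
The tree has at most $2^{\dim\cU}$ leaves, and each path has at most $d+1$ calls.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:targets}]
The matrix $P$ does not depend on the basis, so take the columns $c_t$, $t\in T_k$.
From $\Sigma^{-1}=B^\top\Omega^{-1}B$ we get $c_t^\top\Sigma^{-1}=b_t^\top/\omega_t$, and hence $P=\sum_{t\in T_k}c_tb_t^\top$.
Now $(c_t)_j=0$ for $j<t$, $(b_t)_j=0$ for $j>t$, and $(c_t)_t=(b_t)_t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Assumption~\ref{ass:generic}(a) and Lemma~\ref{lem:rows}, initially $\cU\supseteq\cC_k$ and $\dim\cU\le2s$.
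Every returned vector is orthogonal to $\cC_k$, by Assumption~\ref{ass:generic}(b), and is not orthogonal to $\cU$.
Each update therefore preserves $\cU\supseteq\cC_k$ and lowers $\dim\cU$ by one.
By Proposition~\ref{prop:search}, the loop stops exactly when $\cU=\cC_k$.
Propositions~\ref{prop:targets} and~\ref{prop:minimax} then give $T_k$ and $w^\star$.

The number of calls per environment is at most $(d+1)\sum_{h\le2s}2^h\le2(d+1)4^s$.
Each call takes $O(d^3)$ operations.
Indeed, all vectors $r_{W,j}$ are obtained by scaling the columns of $(\Sigma_{W,W})^{-1}$, and all free nodes are found by one Gaussian elimination on a basis of $\cU$ restricted to $W$.
Solving \eqref{eq:wstar} takes $O(Kd^3)$ operations.

For rational inputs, each $r_{W,j}$ has polynomial bit length.
The space $\cU$ is always the intersection of $\range(\Delta_k)$ with at most $s$ hyperplanes $r_{W,j}^\perp$, and a basis can be recomputed from this description.
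So each call takes polynomial time.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}

Hats denote sample quantities, norms are Euclidean or operator norms, and $C_1,C_2,\dots$ are absolute constants.
By Gaussian covariance concentration \citep[Section~4.7]{vershynin2018} and a union bound, with probability at least $1-\delta$ all sample covariances have error at most $\eta=C_1\sqrt{(d+\log(K/\delta))/n}$.
We work on this event.
The condition on $n$ gives $\eta\le c\gamma^3/(\sqrt s\kappa^4)$, where $c$ can be made as small as we like.

We use the following consequence of the Weyl and Wedin inequalities \citep{stewart1990}.
If the nonzero singular values of $M$ are at least $\gamma$ and $\|\widehat M-M\|<\gamma/2$, then thresholding $\widehat M$ at $\gamma/2$ recovers the rank of $M$.
The resulting projector onto the range has error at most $C_2\|\widehat M-M\|/\gamma$.

Let $r=r_{W,j}$ and $S=W\setminus j$.
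Since $r^\top\Sigma r\le\Sigma_{jj}\le1$, we have $\|r\|\le\sqrt\kappa$.
The identity $(\widehat r-r)_S=-(\widehat\Sigma_{S,S})^{-1}((\widehat\Sigma-\Sigma)r)_S$ gives $\|\widehat r-r\|\le2\kappa^{3/2}\eta$ for all $(W,j)$.
Also $\|\widehat\Pi_0-\Pi_0\|\le2C_2\eta/\gamma$.

Suppose that the two runs have made the same decisions so far.
The matrix $Z$ has at most $s$ columns, so
\[
\|\widehat Z-Z\|\le C_3\sqrt s\,\kappa^{3/2}\eta/\gamma,\qquad
\|\widehat\Pi-\Pi\|\le\xi:=C_4\sqrt s\,\kappa^{3/2}\eta/\gamma^2 .
\]
Since $\|\Delta_k\|\leq1$, the errors in $r^\top\Delta_kr$, in $\Pi r$, and in each row submatrix of $\Pi$ are at most $C_5\sqrt\kappa\,\xi<\gamma/2$.
Hence the next decision also agrees, and by induction all decisions do.
The bound $\xi$ is the claimed projector error.

At termination, $P=\Pi(\Pi\Sigma^{-1}\Pi+I-\Pi)^{-1}\Pi\Sigma^{-1}$.
The matrix in parentheses is at least $I$, and its sample version is at least $I/2$.
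Together with $\|\Sigma^{-1}\|\le\kappa$ and $\|\widehat\Sigma^{-1}-\Sigma^{-1}\|\le2\kappa^2\eta$, this gives $\|\widehat P-P\|\le C_6(\kappa^2\xi+\kappa^3\eta)<1/2$.
Rounding the diagonal therefore recovers $T_k$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We use three published results.
First, finding the solution of a uniquely satisfiable 3-CNF formula in randomized polynomial time implies $\mathrm{NP}=\mathrm{RP}$ \citep{vv1986}.
Second, doing so in randomized time $O(2^{\varepsilon\nu})$ for every $\varepsilon>0$, where $\nu$ is the number of variables, refutes rETH \citep{calabro2008}.
Third, for every $\varepsilon>0$, a 3-CNF formula can be written in time $2^{\varepsilon\nu}\poly(\nu)$ as a disjunction of at most $2^{\varepsilon\nu}$ 3-CNF formulas on the same variables, each with $O_\varepsilon(\nu)$ clauses \citep{ipz2001}.

\paragraph{Construction.}
Take a uniquely satisfiable formula with $q$ clauses.
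Create a vertex for each pair consisting of a clause and a satisfying assignment of its variables.
Join two vertices if their assignments conflict.
The graph has $m\le7q$ vertices and exactly one independent set $S^\star$ of size $q$, which encodes the solution.
We may assume $m>q\geq1$, since otherwise the formula is trivial to solve.

Let $H$ be the adjacency matrix, $d=y=m+1$, $\lambda=m^2$ and $v=4m^3$.
Define
\[
\Sigma=\begin{pmatrix}I&\one\\ \one^\top&m+v\end{pmatrix},\qquad
\Delta=\begin{pmatrix}\lambda I+H&\lambda\one\\ \lambda\one^\top&\lambda q\end{pmatrix},\qquad
\Sigma^{(1)}=\Sigma+\Delta .
\]
The Schur complement of $I$ in $\Sigma$ is $v>0$.
The upper left block of $\Sigma^{(1)}$ is at least $\frac{\lambda+1}2I$, since $\|H\|\le m-1$.
Its Schur complement is therefore at least $m+v+\lambda q-2(\lambda+1)m>0$.
So both matrices are positive definite.

\paragraph{Only one regression keeps its risk.}
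For $S\subseteq[m]$ we have $r_{S\cup\{y\},y}=(-\one_S,1)$.
Its $\Delta$-quadratic form is
\[
\lambda(q-|S|)+\one_S^\top H\one_S .
\]
Since $0\le\one_S^\top H\one_S<\lambda$, this vanishes exactly when $S$ is independent and has size $q$, that is, when $S=S^\star$.

Next let $j\ne y$ and $r=r_{W,j}$.
If $y\notin W$, then $r=e_j$ and $r^\top\Delta r=\lambda$.
If $W=S\cup\{y\}$, then
\[
r=e_j+\tau(\one_{S\setminus j},-1),\qquad \tau=(1+m-|S|+v)^{-1},
\]
so $\|r-e_j\|\le\sqrt m/v\le1$.
The row sums give $\|\Delta\|\le2\lambda m$.
Hence $r^\top\Delta r\ge\lambda-6\lambda m^{3/2}/v>0$.

\paragraph{The matrix $\Delta$ is invertible.}
Let $M=\lambda I+H\succ0$, so that $\one^\top M^{-1}\one=\max_x(2\cdot\one^\top x-x^\top Mx)$.
The choice $x=\one_{S^\star}/\lambda$ has value $q/\lambda$.
It is not the maximizer, because $(Mx)_j<1$ for $j\notin S^\star$.
So the Schur complement $\lambda q-\lambda^2\one^\top M^{-1}\one$ is strictly negative.

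\paragraph{The instance satisfies the assumptions.}
Order the nodes with $S^\star$ first, then $y$, then the rest.
Successive regressions in this order express both covariances as linear SCMs.
The reference row of the response is $b_y=(-\one_{S^\star},1)$.
Independence of $S^\star$ gives $(\Delta b_y)_{S^\star}=0$, so the regression of $X_y$ on $X_{S^\star}$ is the same in both environments.
Its residual variance is also the same, as $b_y^\top\Delta b_y=0$.
Thus $y\notin T_1$.

Every other row has $b_j^\top\Delta b_j>0$, so $T_1=[m]$ by Lemma~\ref{lem:rows}.
Consequently $s=m$, $\cC_1^\perp=\spn\{b_y\}$ and $w^\star=(-\one_{S^\star},1)$.
Assumption~\ref{ass:generic}(a) holds because $\Delta$ is invertible.
Part (b) holds because $b_y$ is the only residual vector whose quadratic form vanishes.

\paragraph{Conclusion.}
Rounding an approximation of $w^\star$ reveals $S^\star$ and hence the solution.
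This proves the first claim.
For the second, sparsify a uniquely satisfiable formula.
At least one of the resulting formulas is uniquely satisfiable, and each gives $m=O_\varepsilon(\nu)$.
Run the supposed algorithm on each instance, stop it at its time bound for $s=m$, and check the assignment obtained.
The total time is $2^{\varepsilon\nu+o(\nu)}$ for every $\varepsilon>0$, which refutes rETH. \qed

\subsection{Proof of Theorem~\ref{thm:tests}}

Fix $k$, and call the nodes of $T_k$ \emph{targets}.
A set is \emph{ancestral} if it contains the parents of all its members.
Call $W\subseteq V$ \emph{closed} if every target $t$ satisfies either $\{t\}\cup\pa(t)\subseteq W$ or $\De(t)\cap W=\emptyset$.
Ancestral sets are closed.
Let $\core(W)=\bigcup_{t\in T_k\cap W}(\{t\}\cup\pa(t))$.

\begin{lemma}
\label{lem:dsep}
The following hold in $\cG_k$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
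\item If $F\sep j\mid S$, then $j\notin T_k$ and $S\cap\De(\ch(j)\cap T_k)=\emptyset$.
\item If $W$ is closed and $j\in W$, then $F\sep j\mid W\setminus j$ if and only if $j\notin\core(W)$.
\item If $W$ is ancestral and $j\notin W$, then $F\sep j\mid W$ if and only if $j\notin\De(T_k\setminus W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise the path $F\to j$, or a path $F\to t\leftarrow j$, is open.

(ii) Necessity follows from (i).
Suppose that $j\notin\core(W)$, and consider a path from $F$ to $j$ with first edge $F\to t$.
If $t\notin W$, follow the path from $t$ for as long as its edges point forward.
We stay in $\De(t)$, which is disjoint from $W$ and so does not contain $j$.
We therefore stop at a collider with no descendant in $W$, and the path is blocked.
If $t\in W$, then $t\ne j$.
The path continues either to a child of $t$, in which case $t$ blocks it, or to a parent of $t$.
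That parent lies in $W\setminus j$ and is a non-collider, so it blocks the path.

(iii) If $j\in\De(t)$ for a target $t\notin W$, then a directed path $F\to t\to\dots\to j$ avoids the ancestral set $W$ and is open.
Otherwise $W\cup\{j\}$ is closed and its core lies in $W$, so (ii) applies.
\end{proof}

By (i), every set $S$ with $F\sep y\mid S$ lies in $N_k$.
The sets $N_k\cup\{y\}$ and $N\cup\{y\}$ are ancestral and contain no target that is a child of $y$.
By (ii), both $N_k$ and $N$ separate $F$ from $y$.
This verifies that \eqref{eq:N} is the largest invariant set.

\begin{proof}[Proof of Theorem~\ref{thm:tests}(a)]
It suffices to find each $N_k$ with $O(d^\ell+d^2)$ tests.
Define two operations, each costing at most $d$ tests:
\[
\grow(W)=W\cup\{j\notin W:F\sep j\mid W\},\qquad
\trim(W)=W\setminus\{j\in W\setminus y:F\sep j\mid W\setminus j\}.
\]
For every sequence $v_1,\dots,v_p$ of covariates with $0\le p\le\ell$, form
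\[
L_0=\emptyset,\quad L_h=\grow(L_{h-1})\cup\{v_h\},\qquad\qquad
R_0=V,\quad R_h=\trim(R_{h-1})\setminus\{v_h\},
\]
and run the tests $(k,y,L_p\setminus y)$ and $(k,y,R_p\setminus y)$.
The operations are applied once for each sequence of length less than $\ell$, so this takes $O(d^\ell)$ tests in total.

We claim that one of these tests passes.
Let $D=\De(\ch(y)\cap T_k)$.
The sets $T_k\cap\An(y)$ and $T_k\cap D$ are disjoint, so one of them has at most $\ell$ elements.

\emph{Case 1: $|T_k\cap\An(y)|\le\ell$.}
List this set as $v_1,\dots,v_p$ in topological order.
We show by induction that $L_h$ is ancestral and that its targets are $v_1,\dots,v_h$.
By Lemma~\ref{lem:dsep}(iii), $\grow(L_{h-1})=V\setminus\De(T_k\setminus L_{h-1})$.
This set is ancestral and has the same targets as $L_{h-1}$.
Every target that is a proper ancestor of $v_h$ is among $v_1,\dots,v_{h-1}$, so the set contains $\pa(v_h)$.
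This completes the induction.
Moreover, $y\notin L_h$, because $y$ is a proper descendant of $v_h$.
Since $y\notin\De(T_k\setminus L_p)$, Lemma~\ref{lem:dsep}(iii) gives $F\sep y\mid L_p$.

\emph{Case 2: $|T_k\cap D|\le\ell$.}
List this set as $v_1,\dots,v_p$ in reverse topological order.
We show by induction that $R_h$ is closed, contains $y$, and has target set $T_k\setminus\{v_1,\dots,v_h\}$.
By Lemma~\ref{lem:dsep}(ii), $\trim(R_{h-1})=\core(R_{h-1})\cup\{y\}$.
This set is closed and has the same targets as $R_{h-1}$.
Every target that is a proper descendant of $v_h$ lies in $D$ and has already been removed.
So no remaining target, and no parent of one, is a proper descendant of $v_h$.
Neither is $y$.
Deleting $v_h$ therefore leaves a closed set, which completes the induction.
No target in $R_p$ is a child of $y$, so Lemma~\ref{lem:dsep}(ii) gives $F\sep y\mid R_p\setminus y$.

\emph{Enlarging the set.}
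Start from any $S$ that passed, and add single covariates for as long as the test $(k,y,S)$ continues to pass.
This takes $O(d^2)$ tests and keeps $S\subseteq N_k$.
We show that it cannot stop at $S\ne N_k$.

If $S\cup\{y\}$ is not ancestral, add one of its missing ancestors.
Recall that $F\sep y\mid S$ holds exactly when $S$ separates $F$ from $y$ in the moral graph of the ancestors of $S\cup\{F,y\}$ \citep{lauritzen1996}.
That graph is unchanged and the separator has grown, so the test passes.
If $S\cup\{y\}$ is ancestral, add the topologically first node $j$ of $N_k\setminus S$.
Then $S\cup\{j,y\}$ is ancestral and disjoint from $D$, so the test passes by Lemma~\ref{lem:dsep}(ii).
\end{proof}

For the lower bounds, we first check that any graph can be realized by a model of the required kind.

\begin{lemma}
\label{lem:realize}
For every DAG $\cG$ and target set $T_1$, there is a pair of linear Gaussian SCMs that satisfies Assumptions~\ref{ass:generic} and~\ref{ass:faith}.
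In both environments, adjacent variables are dependent given every conditioning set.
\end{lemma}

\begin{proof}
Give each target $t$ a new private parent $\zeta_t$.
Choose a linear Gaussian SCM that is faithful to the enlarged DAG; almost every choice of parameters is faithful \citep[Theorem~3.2]{sgs2000}.
Absorbing $\zeta_t$ into $\epsilon_t$ gives the reference SCM.
For environment 1, change only the noise variances of the targets.
Almost every choice satisfies Assumption~\ref{ass:generic}, by Proposition~\ref{prop:generic}.
Almost every choice also keeps the partial covariances of adjacent variables nonzero, since these are rational functions that are nonzero at the reference values.

It remains to check the ``only if'' direction of Assumption~\ref{ass:faith}.
Suppose that a path from $F$ to $j$ with first edge $F\to t$ is open given $S$.
Then $\zeta_t$ is d-connected to $j$ given $S$.
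So $\mathrm{Cov}(\zeta_t,r^\top X)\ne0$ for $r=r_{S\cup\{j\},j}$, which means that $r^\top c_t\ne0$.
By Assumption~\ref{ass:generic}(b), $\mathbb E[(r^\top X)^2]$ differs between the environments.
Equal conditional laws of $X_j$ given $X_S$ would make these expectations equal, so the test fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}(b)]
Take the complete DAG whose order consists of the blocks
\[
T^-,\quad M^-,\quad t,\quad M^+,\quad y,\quad T^+ .
\]
Here $|T^-|=|T^+|=\ell$, and the sizes of $M^-$ and $M^+$ differ by at most one.
The targets are $T^-\cup\{t\}\cup T^+$.
Realize this graph by Lemma~\ref{lem:realize}, and relabel the $d-1$ covariates uniformly at random.
All conditional independence tests report dependence.

Suppose that $F\sep j\mid S$.
Then $j$ is not a target.
The set $S$ contains every target $t'$ that precedes $j$, because of the path $F\to t'\to j$.
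By Lemma~\ref{lem:dsep}(i), it avoids all descendants of the targets that follow $j$.
If $j$ follows $t$, then $S$ also contains every $i\in M^-$, because of the path $F\to t\leftarrow i\to j$.
Writing $\bar S=V\setminus(S\cup\{y\})$, we conclude that
\begin{equation}
\label{eq:rare}
T^-\subseteq S\subseteq T^-\cup M^-\qquad\text{or}\qquad T^+\subseteq\bar S\subseteq T^+\cup M^+ .
\end{equation}

Fix a set of $\ell+g$ covariates, with $g\geq0$.
It contains $T^-$ with probability $\binom{\ell+g}{\ell}/\binom{d-1}{\ell}$.
Given $T^-$, the set $M^-$ is a uniformly random subset containing at most half of the other covariates.
So the remaining $g$ elements all lie in $M^-$ with probability at most $2^{-g}$.
Since $\binom{\ell+g}{\ell}\le2^{\ell+g}$, the first event in \eqref{eq:rare} has probability at most $2^\ell/\binom{d-1}{\ell}$.
The same bound holds for the second.
Any fixed test therefore passes with probability at most $\rho=2^{\ell+1}/\binom{d-1}{\ell}$.

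Consider an algorithm that makes at most $q$ tests, and fix its random bits.
Follow the execution in which every invariance test fails.
It specifies at most $q$ tests and one output set, none of which depend on the labeling.
The algorithm can succeed only if one of these tests passes or this output set is invariant.
That event has probability at most $(q+1)\rho$.
Averaging over the random bits gives $(q+1)\rho\ge1/2$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}(c)]
Take the complete DAG with order $M^-,t,y,t',M^+$ and targets $\{t,t'\}$, where $|M^-|+1=\lfloor(d-1)/2\rfloor$.
The paths used in part (b) show that $M^-\cup\{t\}$ is the only invariant set.
After random relabeling, a fixed set is invariant with probability at most $1/\binom{d-1}{\lfloor(d-1)/2\rfloor}$.
The last paragraph of the proof of (b) now gives the bound.
\end{proof}

\end{document}
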